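# On-Policy Value-Function Uncertainties Can Explode as Data Grows: A Replay Threshold for Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimate of epistemic value uncertainty should vanish when the evaluated policy supplies unlimited data. We test this requirement for value-function ensembles and for universal value-function uncertainties (UVU), which coincide at infinite width. We study infinitely wide ReLU networks with biases on a sphere of fixed dimension $d\ge2$. They are trained by semi-gradient temporal difference (TD) learning on $N$ independent on-policy transitions, with a stationary density bounded above and below.

For training time $N^\beta$ with $-1<\beta<1/d$, the time-averaged uncertainty tends to zero. For $\beta>1/d$, we prove that it **exceeds every power of $N$** with probability tending to one, at every discount $\gamma\in(0,1)$, in every environment satisfying a small-step condition. Such environments include a walk whose noise fades near a wall, and they are dense in total variation. For a walk with uniformly random heading and speed, the limiting probability is at least $1-63/(\gamma d)$. The environment, depth and discount stay fixed as $N$ grows. The same exponent $1/d$ governs the weight decay that prevents the explosion. We do not decide whether the explosion is a true divergence or a superpolynomial transient.

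## 1 Introduction

Reinforcement learning agents use value uncertainty to decide where to explore and which policies to trust. Both uses assume that large uncertainty signals missing data. The standard estimate is the variance of an ensemble of value functions (Osband et al., 2016). Zanger et al. (2025) introduced UVU, which trains a single network by TD learning to recover a random target function. They showed that its error reproduces the ensemble variance at infinite width.

This equivalence does not say whether the common quantity measures missing data. The motivation for UVU is that the target is recovered once the data cover the evaluated policy. Its analysis assumes that an empirical TD matrix is positive definite. The on-policy case looks safe on both counts, since on-policy TD with linear features converges (Tsitsiklis and Van Roy, 1997) and a wide network is a linear model. However, that guarantee concerns fresh samples, whereas UVU replays a buffer with a network that can fit all of it.

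We show that the on-policy case is not safe, however large the buffer. In a fixed environment that takes small random steps often enough, the uncertainty first vanishes and then exceeds every power of $N$. The change occurs at training time $N^{1/d+o(1)}$, for every depth and every positive discount. This happens on typical datasets, with no distribution shift. The Markov chain may be reversible and mix in a bounded number of steps.

The cause is a small pattern of nearby transitions, which a large buffer contains many times. The difficulty is that the TD matrix is not symmetric, so an unstable submatrix need not make it unstable. We overcome this with a random pattern whose effect the remaining data cannot cancel, and we plant it at nested scales without noticeably changing the law of the dataset.

## 2 Preliminaries

We fix a policy and write $x$ for the encoded state-action pair, a point on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ with $d\ge2$. A transition $(x,x')$ has law $\nu$. We call $\nu$ *on-policy* if both of its marginals equal the same law $\mu$. Throughout, $\mu$ has a density bounded above and below by positive constants, and $\gamma\in(0,1)$.

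The dataset consists of $N$ independent transitions $(x_i,x_i')\sim\nu$. We write $\delta_i(f)=f(x_i)-\gamma f(x_i')$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

### 2.1 Value Uncertainty and Neural Tangent Kernels

We consider a fully connected ReLU network with at least one hidden layer, in NTK parametrization, with positive weight and bias variances. Let $\kappa$ be its covariance kernel at initialization and $\Theta$ its neural tangent kernel (Jacot et al., 2018). Following Zanger et al. (2025), we model training at infinite width by the linearized flow. The deviation $f_t$ of an ensemble member from the ensemble mean does not depend on the rewards, and satisfies

$$
\frac{\mathrm d}{\mathrm dt}f_t=-\sum_{i=1}^N\Theta(\cdot,x_i)\,\delta_i(f_t)-\omega\,(f_t-f_0),\qquad f_0\sim\mathcal{GP}(0,\kappa). \tag{1}
$$

Here $\omega\ge0$ is an optional weight decay toward initialization. The loss is summed over the buffer, so $t$ corresponds to the number of passes times the step size. The solution is

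$$
f_t=f_0-\Theta_{\cdot\mathcal X}\,\Gamma_t\,\delta(f_0),\qquad 
\Gamma_t=\int_0^te^{-s(\Delta+\omega)}\mathrm ds,\qquad 
\Delta_{ij}=\Theta(x_i,x_j)-\gamma\Theta(x_i',x_j). \tag{2}
$$

The UVU error $\epsilon_t$ obeys the same equation, started from $\mathcal{GP}(0,2\kappa)$. Both methods therefore report

$$
V(t)=\mathbb E\|f_t\|_\mu^2=\tfrac12\,\mathbb E\|\epsilon_t\|_\mu^2,\qquad \bar V(T)=\frac1T\int_0^TV(t)\,\mathrm dt .
$$

These expectations are over initialization. The probabilities in our theorems are over the dataset.

### 2.2 Environments with Small Steps

**Definition.** Let $p>0$ and $q\ge0$. The law $\nu$ has *$(p,q)$-small steps* if there is $c>0$ such that, for every sufficiently small $\rho$, there are at least $c\rho^{-p}$ disjoint caps $U$ of radius $\rho$ with

$$\nu\ \ge\ c\,\rho^{\,q-d}\ \mathrm{vol}\otimes\mathrm{vol}\quad\text{on }U\times U.$$

From such a cap, the agent makes a random move within the cap with probability at least of order $\rho^q$. The following examples are on-policy.

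- **Random heading and speed.** Let $\mu$ be uniform. The agent moves in a uniform direction by a distance uniform on $[0,1]$. The transition density is of order $|x-x'|^{1-d}$ near the diagonal, so $(p,q)=(d,1)$.
- **Noise that fades near a wall.** Let $r(x)$ be the distance to the equator. Give $\nu$ the density $c\max(r(x),r(x'))^{-d}$ on $\{|x-x'|\le\min(r(x),r(x'))\}$. For small $c$, complete both marginals to $\mu$ by putting the remaining mass on $x'=x$. Caps centered at distance $4\rho$ from the equator give $(p,q)=(d-1,0)$.
- **Mixtures.** Mixing any on-policy law with a positive fraction of the wall example gives $(d-1,0)$-small steps. Mixing with restarts $\mu\otimes\mu$ gives a reversible, uniformly ergodic chain.

## 3 A Local Source of Instability

The ReLU tangent kernel has a kink: $\Theta(x,y)\approx\Theta(x,x)-\text{const}\cdot|x-y|$ for nearby inputs. If the value at the origin of a small neighborhood is held fixed, the network behaves there like a multiple of

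$$W(\xi,\eta)=|\xi|+|\eta|-|\xi-\eta| .$$

This is the covariance of Lévy's Brownian motion. It is strictly positive definite on distinct nonzero points.

### 3.1 Building Intuition with Close Pairs

Suppose the network fits the values $0$ and $1$ at two close inputs. The fit is a dipole, whose height depends on the direction from the pair but hardly on the distance. If $n$ parallel pairs stand side by side, their dipoles barely disturb one another. In front of the row they add up to a height of order $n$. When the transitions from the points of value $1$ land there, bootstrapping returns more than it received.

**Proposition 1.** *Let $n=\lceil3/\gamma\rceil$ and $\ell=2n-1$. The ball of radius $2$ in $\mathbb R^d$ contains distinct nonzero points $\zeta_1,\dots,\zeta_\ell$ and points $\zeta_1',\dots,\zeta_\ell'$ with*

$$\det\big[W(\zeta_i,\zeta_j)-\gamma W(\zeta_i',\zeta_j)\big]_{i,j\le\ell}<0 .$$

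The proof is in Appendix A.1. The pattern is not stationary by itself, but a finite sample need not be stationary on the scale of its own spacing.

## 4 Do Value-Function Uncertainties Vanish with Data?

We begin with the range in which the uncertainty behaves as intended.

**Theorem 1.** *In the setting of Section 2, let $\nu$ be any on-policy law and let $-1<\beta<1/d$.*

1. *If $\omega=0$, then $\bar V(N^\beta)\to0$ in probability.*
2. *If $\omega=N^{-\beta}$, then the flow converges with probability tending to one, and $V(\infty)\to0$ in probability.*

The proof is in Appendix A.2. Our main result shows that the exponent cannot be improved, and that the failure beyond it is severe.

**Theorem 2.** *In the setting of Section 2, let $\nu$ be an on-policy law with $(p,q)$-small steps. Let $\beta>1/d$ and $0\le\omega\le N^{-\beta}$. For every $A>0$ and every positive integer $L$ with $9qL\le\gamma p$,*

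$$\liminf_{N\to\infty}\ \mathbb P\big(\bar V(N^\beta)>N^A\big)\ \ge\ \frac{L}{L+7}.$$

*In particular, if $q=0$, this probability tends to one for every $A$.*

The proof is in Appendices A.3–A.5. For the walk with random heading and speed, $L=\lfloor\gamma d/9\rfloor$ gives the bound $1-63/(\gamma d)$.

The prior variance $V(0)$ is a constant. On-policy data therefore raise the reported uncertainty far above its value with no data at all. The effect requires bootstrapping. At $\gamma=0$, UVU reduces to random network distillation (Burda et al., 2019), and then $\|\Gamma_t\|\le t$ rules out superpolynomial growth.

The failure is also typical among environments, in the sense of Baire category.

**Corollary 1.** *Fix the network, $\mu$, $\gamma$, $\beta>1/d$ and $\omega=0$. Give the on-policy laws with marginal $\mu$ the total variation metric. For a dense $G_\delta$ set of these laws,*

$$\limsup_{N\to\infty}\mathbb P\big(\bar V(N^\beta)>N^A\big)=1\quad\text{for every }A.$$

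The proof of Theorem 2 has three parts.

1. Polynomially bounded uncertainty forces a polynomial bound on $(\lambda+\Delta)^{-1}$ for all positive $\lambda$ that are not too small. We call such datasets *tame*.
2. In a tame dataset, the other transitions act on a tiny cluster through a kink plus a polynomial kernel. The polynomial may be enormous and has no definite sign. Even so, with probability at least $1/7$, randomly rearranging the cluster makes $\det(\lambda+\Delta)$ negative at a suitable $\lambda$. No rearrangement at a finer scale can undo this.
3. Rearranging at $L$ nested scales produces $L+1$ datasets, each distributed almost like an independent sample. Every tame one risks being the last tame one, so tameness must be rare.

## 5 Related Work

Ghasemipour et al. (2022) and Zanger et al. (2025) derive kernel formulas for value ensembles on a given dataset. Zanger et al. (2026) relate random network distillation to ensembles and Bayesian inference. Wahab et al. (2026) also build value bonuses from the errors of learning random value functions. We study how such errors behave as a random dataset grows.

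The classical divergence examples use off-policy weights or specially chosen samples and approximators (Baird, 1995; Boyan and Moore, 1995). The on-policy spiral of Tsitsiklis and Van Roy (1997) relies on curvature, which is absent at infinite width. Gordon (1995) identified the exaggeration of targets as a cause of divergence, and Proposition 1 is an instance of his mechanism. Wang et al. (2021) and Perdomo et al. (2022) study error amplification with fixed finite-dimensional features. Kumar et al. (2022) observed that out-of-sample backups can destabilize even the evaluation of the behavior policy.

Convergence results for kernels and wide networks use fresh samples, projection or regularization (Cai et al., 2019; Duan et al., 2021; Berthier et al., 2022; Settai et al., 2026). Theorem 1 uses the standard energy and concentration arguments of the kernel literature. Brellmann et al. (2024) analyze overparameterized LSTD under a positive definiteness assumption on the empirical transitions. We know of no earlier result showing that TD with wide networks fails on typical on-policy samples as $N\to\infty$ in a fixed environment.

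Our proof uses two standard tools: the second-moment method for planted structures, and rank-one cross approximation (Goreinov and Tyrtyshnikov, 2001). The idea that rare local configurations control a spectrum is familiar from Lifshitz tails in disordered media.

## 6 Limitations and Discussion

For wide ReLU networks, coverage of the evaluated policy does not by itself keep TD-trained uncertainties small. Limiting replay or adding weight decay does, and Theorems 1 and 2 identify the exponent required.

Theorem 2 does not distinguish an unstable eigenvalue from a superpolynomial transient of a stable flow. It is asymptotic and gives no practical value of $N$. It says nothing about laws with a bounded transition density, and it does not cover smooth activations, target networks or feature learning.

Independent sampling also matters. For complete terminating episodes with recorded next actions, $\Delta=(I-\gamma S)\Theta_{\mathcal X\mathcal X}$ for a shift matrix $S$. That flow is stable, because $I-\gamma S$ has a positive definite symmetric part.

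## A Theoretical Results

Constants $c,C>0$ do not depend on $N$ and may change between lines.

### A.1 ReLU Kernels and the Unstable Pattern

**Lemma 1.** *Both $\Theta$ and $\kappa$ are functions of $r=|x-y|$ that extend analytically to a neighborhood of $[0,2]$. The first nonzero odd Taylor term at $r=0$ has order $1$ for $\Theta$, with negative coefficient, and order $3$ for $\kappa$. The kernel $\Theta-\kappa$ is positive semidefinite.*

*Proof.* Let $\cos\theta_l$ be the correlation of the pre-activations in layer $l$. Because of the bias, $\theta_1=2\arcsin(c_0r)$ with $0<c_0<1/2$. The standard ReLU recursions are

$$
1-\cos\theta_{l+1}=c_l\Big(1-\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi}\Big),\qquad
\Theta^{l+1}=\kappa^{l+1}+c_l'(\pi-\theta_l)\Theta^l ,
$$

where $0<c_l<1$, $c_l'>0$, $\kappa^l\propto\cos\theta_l$ and $\Theta^1=\kappa^1$.

The bracket is positive on $(0,\pi]$ and equals $1-\cos\theta_l-\theta_l^3/(3\pi)+O(\theta_l^5)$. It thus has an analytic square root. By induction, $\theta_l$ is analytic in $r$, vanishes at $0$ and has positive slope there. Each layer adds a positive $r^3$ term to $\kappa$ and a negative linear term to $\Theta$. Finally, the last term of the second recursion is a product of positive semidefinite kernels. ∎

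*Proof of Proposition 1.* Fix a unit vector $v$ and distinct points $a_1=0,a_2,\dots,a_n$ in the unit ball of $v^\perp$. This uses $d\ge2$. For small $t>0$, take the transitions $(a_i,a_i)$ for $i\ge2$ and $(a_i+tv,\,v)$ for $i\ge1$.

Let $f\in\operatorname{span}_jW(\cdot,\zeta_j)$ interpolate $0$ at the points $a_i$ and $1$ at the points $a_i+tv$. By the matrix determinant lemma, the determinant in question equals

$$(1-\gamma)^{n-1}\det[W(\zeta_i,\zeta_j)]\,\big(1-\gamma f(v)\big).$$

The span consists of the functions that vanish at $0$ and equal a constant plus a zero-sum combination of the distances to $0,\zeta_1,\dots,\zeta_\ell$. We may therefore look for $f$ in the form

$$f(\xi)=\frac12+\sum_{i=1}^nc_i\,\frac{|\xi-a_i|-|\xi-a_i-tv|}{2t}.$$

Both sets of interpolation conditions reduce to $\sum_ic_i(|a_j-a_i+tv|-|a_j-a_i|)/t=1$ for all $j$. The matrix of this system is $I+O(t)$, so $c_i\to1$ as $t\to0$. Hence

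$$f(v)\to\tfrac12+\tfrac12\sum_i|v-a_i|^{-1}>n/3\ge1/\gamma.\qquad∎$$

### A.2 Consistency Below the Threshold

*Proof of Theorem 1.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$, and put

$$\|u\|_*^2=N\|u\|_\mu^2+N^{-\beta}\|u\|_{\mathcal H}^2 .$$

Lemma 1 gives $|u(x)-u(y)|^2\le C|x-y|\,\|u\|_{\mathcal H}^2$. Averaging over a cap of radius $\rho$ yields $u(x)^2\le C(\rho^{-d}\|u\|_\mu^2+\rho\|u\|_{\mathcal H}^2)$. With $\rho=N^{-a}$ and $\max(\beta,0)<a<1/d$, this becomes $u(x)^2\le N^{-c}\|u\|_*^2$.

We use the following inequality of Minsker (2017). Consider independent centered self-adjoint operators of norm at most $R$, whose total variance operator $\Sigma$ has $\|\Sigma\|\le\sigma^2$. For $t\ge\sigma+R$, the norm of their sum exceeds $t$ with probability at most

$$C\sigma^{-2}\operatorname{tr}(\Sigma)\exp\big(-t^2/(2\sigma^2+2Rt/3)\big).$$

Apply this in $(\mathcal H,\|\cdot\|_*)$ to the centered rank-one forms $u(x_i)^2$, and separately to $u(x_i')^2$. We may take $R=\sigma^2=N^{-c}$ and $\operatorname{tr}\Sigma\le N$. With probability tending to one, uniformly in $u$, both $\sum_iu(x_i)^2$ and $\sum_iu(x_i')^2$ equal $N\|u\|_\mu^2+o(1)\|u\|_*^2$. On this event,

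$$\sum_iu(x_i)\delta_i(u)\ge(1-\gamma)N\|u\|_\mu^2-o(1)\|u\|_*^2. \tag{3}$$

Fix $\varepsilon>0$. Truncating the Karhunen–Loève expansion gives $f_0=g+e$ with $\mathbb E\|e\|_\mu^2\le\varepsilon$. Since $\Theta-\kappa$ is positive semidefinite, $\mathbb E\|g\|_{\mathcal H}^2<\infty$. The function $u_t=f_t-e$ lies in $\mathcal H$ and starts at $g$. By (1), (3) and Young's inequality,

$$
\frac{\mathrm d}{\mathrm dt}\|u_t\|_{\mathcal H}^2\le-(1-\gamma)N\|u_t\|_\mu^2+(N^{-\beta}-\omega)\|u_t\|_{\mathcal H}^2+\omega\|g\|_{\mathcal H}^2+C\sum_i\delta_i(e)^2 .
$$

If $\omega=0$, multiply by $e^{-tN^{-\beta}}$ and integrate up to $N^\beta$. If $\omega=N^{-\beta}$, then (3) makes the flow a strict contraction in $\mathcal H$, and we evaluate the inequality at its fixed point. In the respective cases, $\bar V(N^\beta)$ and $V(\infty)$ are at most

$$C\Big(\varepsilon+N^{-1-\beta}\,\mathbb E\|g\|_{\mathcal H}^2+\frac1N\sum_i\mathbb E\,\delta_i(e)^2\Big).$$

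The second term tends to zero. The third has mean at most $4\varepsilon$ over the data. Since $\varepsilon$ is arbitrary, Markov's inequality finishes the proof. ∎

### A.3 From Uncertainty to the Resolvent

Fix $\beta'\in(1/d,\beta)$. Given $A_1$, call a dataset *tame* if $\lambda+\Delta$ is invertible and $\|(\lambda+\Delta)^{-1}\|\le N^{A_1}$ for every real $\lambda\ge N^{-\beta'}$. By continuity from $\lambda=\infty$, a tame dataset has $\det(\lambda+\Delta)>0$ on this whole range.

**Lemma 2.** *For every $A$ there is $A_1$ such that, outside an event of probability $o(1)$, every dataset with $\bar V(N^\beta)\le N^A$ is tame.*

*Proof.* With probability $1-O(N^{2-2d})$, points of different transitions are at least $N^{-2}$ apart. We work on this event.

Let $k\in\{\Theta,\kappa\}$ have first odd term $c_*r^h$, and let $\gamma'\in\{0,\gamma\}$. We claim that

$$g=\sum_iv_i\big(k(\cdot,x_i)-\gamma'k(\cdot,x_i')\big)\quad\text{satisfies}\quad\|g\|_\mu\ge N^{-C}\|v\| . \tag{4}$$

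Normalize so that $v_i=\|v\|_\infty=1$. Use a coordinate $\xi$ in the unit ball for the cap of radius $\rho=N^{-4}$ around $x_i$. At distance $r$ from $y$, the derivatives of $k(\cdot,y)$ of order $h+1$ are $O(1/r)$. The other transitions therefore contribute a polynomial of degree $h$ plus $O(N^3\rho^{h+1})=o(\rho^h)$.

Along any sequence of datasets and vectors, pass to a subsequence on which the coordinate of $x_i'$ tends to a limit $\eta$, or on which $|x_i'-x_i|/\rho\to\infty$. Modulo polynomials of degree $h$, the function $g/(c_*\rho^h)$ then tends uniformly to $|\xi|^h-\gamma'|\xi-\eta|^h$ or to $|\xi|^h$. Neither is a polynomial, since $h$ is odd and $\gamma'<1$.It follows that $\|g\|_\mu\ge c\rho^{h+d/2}$, which proves (4).

Taking $(k,\gamma')=(\Theta,0)$ shows that the $L^2(\mu)$ Gram matrix of the functions $\Theta(\cdot,x_i)$ is at least $N^{-C}I$. Taking $(\kappa,\gamma)$ gives the same bound for the covariance of $\delta(f_0)$. Indeed, the variance of $v^\top\delta(f_0)$ is the squared norm of $g$ in the reproducing kernel Hilbert space of $\kappa$, which is at least $c\|g\|_\mu^2$.

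By (2), $\|\Gamma_t\|^2\le N^C(1+V(t))$. Since $e^{-t(\Delta+\omega)}=I-(\Delta+\omega)\Gamma_t$ and $\omega t\le1$ for $t\le T=N^\beta$, we obtain

$$\int_0^T\|e^{-t\Delta}\|^2\,\mathrm dt\le N^C .$$

As $\|\Delta\|\le CN$, the integrand changes by a bounded factor over times $1/N$. Thus $\|e^{-t\Delta}\|\le N^C$ on $[0,T]$, and the semigroup property gives $\|e^{-t\Delta}\|\le N^{C(1+t/T)}$ for all $t\ge0$. Because $N^{-\beta'}\gg(\log N)/T$, taking Laplace transforms proves tameness. ∎

Theorem 2 now follows from the next statement.

**Proposition 2.** *Under the assumptions of Theorem 2, for every $A_1$,*

$$\limsup_{N\to\infty}\mathbb P(\text{tame})\le\frac7{L+7}.$$

### A.4 A Random Pattern That Produces Either Sign

Let $\Omega$ be the closed unit ball of $\mathbb R^d$. For a nonzero continuous kernel $H$ on $\Omega\times\Omega$, not necessarily symmetric, let $m(H)=\sup|H|$. Let $m_2(H)$ be the supremum of the absolute values of its $2\times2$ minors. For a list $\tau=((\xi_i,\xi_i'))_{i\le w}$ of transitions, put

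$$F_H(\tau)=\det\Big(I+\big[H(\xi_i,\xi_j)-\gamma H(\xi_i',\xi_j)\big]_{i,j\le w}\Big).$$

Write $[z]$ for evaluation at $z$ in the first argument, so that row $i$ applies $[\xi_i]-\gamma[\xi_i']$. We use four elementary facts.

**(a)** We can write $H=m(H)\,\phi\otimes\psi+H_1$ with $|\phi|,|\psi|\le1$ and $|H_1|\le m_2(H)/m(H)$. To see this, subtract $H(\cdot,\eta_0)H(\xi_0,\cdot)/H(\xi_0,\eta_0)$, where $(\xi_0,\eta_0)$ maximizes $|H|$.

**(b)** A determinant $\det(X+m\,uv^\top)$ of order $w$ is affine in $m$. Suppose the entries of $X,u,v$ are bounded by $Z\ge1$ and change by at most $\varepsilon\le1$. Then the determinant changes by at most $C_w\,\varepsilon(1+m)Z^w$.

**(c)** Consider a finite-dimensional space of bounded functions whose nonzero elements are almost surely nonzero under a given law. By compactness of its unit sphere, there is $c>0$ with $\mathbb P(|f|\ge c\sup|f|)\ge0.9$ for all $f$ in the space.

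**(d)** In $F_H$, transitions with the same starting point can be merged by adding their row functionals. This follows from $\det(I+XY)=\det(I+YX)$.

**Lemma 3.** *Let $D\ge1$ and $w\ge\ell+2$. There are a constant $M\ge1$, a random point $z$, and a random list $\tau$ of $w$ transitions in $\frac34\Omega$ with the following properties. The list consists of at most $\ell+1$ designated transitions, together with copies of $(z,z)$. Suppose that*

$$H(\xi,\eta)=P(\xi,\eta)-b|\xi-\eta|,\qquad \tfrac12M\le b+\frac{m_2(H)}{m(H)}\le3M,$$

*where $b\ge0$ and $P$ is a polynomial of degree at most $D$. Then, for each sign $\sigma\in\{-1,1\}$,*

$$\mathbb P\big(\sigma F_H(\tau)\ge m(H)\big)\ge1/7 .$$

The law of $(z,\tau)$ does not depend on $H$, and the bound $1/7$ does not depend on $D$ or $w$.

*Proof.* In this proof, implied constants depend only on $d,\gamma,D,w$. Write $m=m(H)$.

Equivalence of norms in finite dimension gives $b\le Cm$. As $m_2(H)\le2m^2$, we also have $M\le Cm$. Moreover, $m_2(P)=m_2(H)+O(mb)=O(mM)$. We deduce that

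$$P=m\,\phi\otimes\psi+P_1,\qquad\phi,\psi=O(1),\quad P_1=O(M), \tag{5}$$

where $\phi,\psi,P_1$ are polynomials of bounded degree. Indeed, if $\sup|P|\ge m/2$, we apply (a) to $P$. Otherwise $m\le4b\le12M$, and we take $\phi=0$. The bounds in (5) also hold for derivatives.

*The list.* Draw $z,x,y,y'$ uniformly from $\frac12\Omega$ and $u$ uniformly from $\Omega$, all independently. Fix a small $s\le1/8$. Choose one of three sets of designated transitions with equal probability:

- Type I: $(z,y)$ and $(z+su,y')$.
- Type II$_-$: $(x,y)$ and $(z+s\zeta_i,\,z+s\zeta_i')$ for $i\le\ell$, with the points of Proposition 1.
- Type II$_+$: the same, with $\zeta_i'$ replaced by $\zeta_i$.

We will choose first a small $c_0$, then $s$, and finally $M$.

*Case 1: $b\le c_0M$.* We use type I. By (d), $F_H=1+\operatorname{tr}B+\det B$ for a $2\times2$ matrix $B$. Its columns are at $z$ and $z+su$. Its rows are $w_0[z]-\gamma[y]$ and $[z+su]-\gamma[y']$, where $w_0=1+(w-2)(1-\gamma)$.

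Subtracting one column from the other shows that replacing $H$ by $P$ changes $\det B$ by $O(mbs)$. For $P$, the determinant is a combination of $2\times2$ minors. It is therefore a polynomial of size $O(mM)$ in the four points, and it vanishes when the two columns coincide. Taylor expansion gives

$$F_H=s\langle u,G\rangle+O\big(m(1+Ms^2+bs)\big), \tag{6}$$

where

$$
\begin{aligned}
G&=\gamma^2Y_z(y,y')-\gamma w_0Y_z(z,y')-\gamma Y_z(y,z),\\
Y_z(y,y')&=P(y,z)\nabla_2P(y',z)-P(y',z)\nabla_2P(y,z).
\end{aligned}
$$

At $y'=z$ we have $G=(\gamma^2-\gamma)Y_z(y,z)$. As $Y_z$ is antisymmetric, it follows that $\sup|Y|\le C\sup|G|$.

For polynomials $f,g$ of degree at most $D$,

$$\sup|f(\xi)g(\eta)-f(\eta)g(\xi)|\le C\sup|f\nabla g-g\nabla f| .$$

Both sides scale equally under a change of basis of $\operatorname{span}(f,g)$, so it suffices to check orthonormal pairs. These form a compact set on which the right side is positive.

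Applying this to the rows of $P$ gives $\sup|G|\ge c\,m_2(P)$. For small $c_0$ we have $m_2(P)\ge mM/8$. By (c) and the symmetry $u\mapsto-u$,

$$\mathbb P\big(\sigma\langle u,G\rangle\ge c_1mM\big)\ge0.45,$$

with $c_1$ independent of $c_0,s,M$. Choose $c_0$ and $s$ much smaller than $c_1$, and then $M$ large. By (6), $\sigma F_H\ge m$ on this event. The overall probability is at least $0.45/3>1/7$.

*Case 2: $b>c_0M$.* Let $E(z,x,y)$ be the $2\times2$ determinant of $H$ with rows $[z]$ and $[x]-\gamma[y]$, and with columns at $z$ and $x$. It belongs to a fixed finite-dimensional space, spanned by polynomials times products of at most two distances. These functions are analytic on the set of distinct triples, which is connected since $d\ge2$. Thus (c) applies.

For $x\ne z$, the derivative of $E$ in a coordinate of $y$ jumps by $-2\gamma bH(z,x)$ across $y=z$. Taking this jump is a linear map on the finite-dimensional space, so $\sup|E|\ge c\,bm$. By (c), $|E|\ge c_2bm$ with probability at least $0.9$.

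For types II$_\pm$, merge the copies of $(z,z)$ to get $F_H=\det(I+B)$ with $B$ of order $\ell+2$. By (5), every proper principal minor of $B$ is $O(mM^\ell)$. Hence $F_H=\det B+O(mM^\ell)$.

To compute $\det B$, factor $(w-\ell-1)(1-\gamma)$ out of the merged row, leaving $[z]$. Subtract $(1-\gamma)[z]$ from each of the $\ell$ pattern rows, and subtract the column at $z$ from each pattern column. Then divide these rows and columns by $\sqrt s$. In the decomposition (5), this has three effects:

- The pattern components of $\phi$ and $\psi$ become $O(\sqrt s)$.
- The off-diagonal blocks of $P_1-b|\xi-\eta|$ become $O(M\sqrt s)$.
- Its pattern block becomes $b\mathcal W_\pm+O(Ms)$.

Here $\mathcal W_-$ is the matrix of Proposition 1, and $\mathcal W_+=(1-\gamma)[W(\zeta_i,\zeta_j)]$. Applying (b) after dividing by $M$, we obtain

$$\det B=(w-\ell-1)(1-\gamma)\,s^\ell\Big(b^\ell E\det\mathcal W_\pm+O\big(\sqrt s\,mM^{\ell+1}\big)\Big).$$

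On the event $|E|\ge c_2bm$, the first term dominates for small $s$. For large $M$, we then have $|F_H|\ge m$, with the sign of $E\det\mathcal W_\pm$. Since $\det\mathcal W_-<0<\det\mathcal W_+$, one of the two types has sign $\sigma$. The overall probability is at least $0.9/3$. ∎

### A.5 Planting at Nested Scales

*Proof of Proposition 2.* Put $K=(\ell+2)L$. Since $\ell+2<9/\gamma$, we have $Kq<p$. For a small $a>0$, define

$$\rho_j=N^{-1/d-2a(j+1)},\qquad j=0,\dots,L.$$

We require $\rho_LN^{\beta'}\to\infty$. Step 2 imposes one more condition on $a$, which does not involve the degree $D$ of Lemma 3. We fix $D$ afterwards, in Step 3.

**Step 1: Construction of datasets $S_0,\dots,S_L$.** Draw $N-K$ independent background transitions from $\nu$. The small-step condition provides $n_N\ge cN^{p/d}$ disjoint caps of radius $2\rho_0$. Choose one of them uniformly. Use orthogonal projection onto its tangent plane as a chart, with the center at $o_0=0$.

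Add $K$ *free* transitions, all at $(o_0,o_0)$. This gives $S_0$. To pass from $S_j$ to $S_{j+1}$, let $w$ be the current number of free transitions and draw $(z,\tau)$ from Lemma 3. Place the designated transitions permanently, through the map $\xi\mapsto o_j+\rho_j\xi$. Move the others, which remain free, to $(o_{j+1},o_{j+1})$, where

$$o_{j+1}=o_j+\rho_j\big(z+2N^{-a}v\big)$$

for a fixed unit vector $v$. Our choice of $K$ ensures $w\ge\ell+2$ at every draw.

Finally, each of the $2K$ added points carries an independent offset, uniform in the ball of radius $\rho_L$. The offsets are the same in all the datasets.

Call level $j$ *separated* if all points of the background and of the placed transitions of $S_j$ are at distance at least $N^a\rho_j$ from $o_j$. Level $0$ fails to be separated with probability $O(N^{-ad})$. At later levels, a newly placed point either sits at $z$, or lies at a positive rescaled distance from $z$ whose law does not depend on $N$. The shift $2N^{-a}v$ handles the first case. By induction, all levels are separated with probability $1-o(1)$.

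**Step 2: Each $S_j$ resembles an independent sample.** Given the cap $U$, the offsets give the $K$ added transitions a density $f_U$ with respect to $\nu^{\otimes K}$. It is supported on $(U\times U)^K$ and bounded by $Z^K$, where

$$Z=C\rho_L^{-2d}\rho_0^{\,d-q}=N^{1+q/d+O(a)} .$$

After a uniform reordering, $S_j$ has a density $\Lambda$ with respect to $\nu^{\otimes N}$. This density is the average of $f_U$ over caps $U$ and over ordered $K$-tuples of distinct indices.

Expand $\mathbb E\Lambda^2$ over pairs of tuples. Disjoint pairs contribute at most $1$ in total. Pairs sharing $i\ge1$ indices form a fraction $O(N^{-i})$ of all pairs, and contribute only when the two caps agree. In that case their expected product is at most

$$Z^K\nu(U\times U)^{K-i}\le Z^KN^{i-K}.$$

Hence

$$\mathbb E\Lambda^2-1\le C(Z/N)^K/n_N\le N^{(Kq-p)/d+O(a)},$$

which tends to zero for small $a$. Let $\pi_N$ be the probability that an independent sample of size $N$ is tame. Tameness does not depend on the order of the transitions, so

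$$\mathbb P(S_j\text{ is tame})=\pi_N+o(1),\qquad j=0,\dots,L. \tag{7}$$

**Step 3: The kernel seen by the free transitions.** Fix $j<L$, and condition on the construction up to $S_j$. Suppose that $S_j$ is tame and level $j$ is separated. All estimates below are uniform over such outcomes.

Let $Q$ be the set of background and placed transitions, and let $\Delta_Q$ be its TD matrix. Define

$$
H_\lambda(x,y)=\frac1\lambda\Big(\Theta(x,y)-\sum_{i,i'\in Q}\Theta(x,x_i)\,(\lambda+\Delta_Q)^{-1}_{ii'}\,\delta_{i'}\big(\Theta(\cdot,y)\big)\Big). \tag{8}
$$

Regard this as a kernel on $\Omega$ through $\xi\mapsto o_j+\rho_j\xi$. The Schur complement formula gives, for any list $\tau$ of $w$ transitions in $\Omega$,

$$\det(\lambda+\Delta_{Q\cup\tau})=\lambda^w\det(\lambda+\Delta_Q)\,F_{H_\lambda}(\tau). \tag{9}$$

*Choice of $\lambda$.* Let $-b_0r$ be the linear term of $\Theta$, and put

$$b=\frac{b_0\rho_j}{\lambda},\qquad J(\lambda)=b+\frac{m_2(H_\lambda)}{m(H_\lambda)} .$$

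The kernel $H_\lambda$ is nonzero because of its kink. It and its minors are rational in $\lambda$, with values in finite-dimensional function spaces. Their leading Laurent terms show that $J$ extends across the poles to a continuous function with values in $[0,\infty]$.

We have $J(\lambda)\to0$ as $\lambda\to\infty$, while $J(N^{-\beta'})\ge b_0\rho_LN^{\beta'}\to\infty$. So there is a rational $\lambda\ge N^{-\beta'}$ with

$$\det(\lambda+\Delta_Q)\ne0\qquad\text{and}\qquad M<J(\lambda)<2M,$$

where $M$ comes from Lemma 3. Fix the first such $\lambda$ in some enumeration. Write $H=H_\lambda$ and $m=m(H)$.

*Use of tameness.* Let $R=(\lambda+\Delta_{S_j})^{-1}$, and let $\mathrm f$ index the free transitions. Write their Schur complement as $\lambda(I+B)$. Block inversion gives

$$\lambda^{-1}(\lambda+\Delta_Q)^{-1}=\lambda^{-1}R_{QQ}-R_{Q\mathrm f}(I+B)R_{\mathrm fQ}.$$

By (a) and $J(\lambda)<2M$, the matrix $I+B$ is $m$ times a bounded rank-one matrix, plus a bounded matrix. Since $\|R\|\le N^{A_1}$, the left side has the form $m\,u_1u_2^\top+X$ with polynomially bounded $u_1,u_2,X$.

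By Lemma 1 and separation, the functions $\Theta(\cdot,x_i)$ and $\Theta(\cdot,x_i')$, $i\in Q$, are holomorphic and bounded on the complex ball $|\xi|\le cN^a$. Indeed, on that ball the squared distance to $x_i$ or $x_i'$ changes by less than half its value at the center. The even part of $\Theta$ is analytic in the squared distance, so it too is holomorphic and bounded there. Substituting into (8),

$$H=\lambda^{-1}\Theta_{\rm odd}+m\,\Phi\otimes\Psi+H_2 .$$

Here $\Phi,\Psi,H_2$ are holomorphic on these balls and bounded by $N^{C_1}$ for large $N$. The exponent $C_1$ depends only on $A_1$ and $\beta'$.

*Reduction to Lemma 3.* Choose an even $D$ with $aD/2>C_1(K+2)$. Replace $\Phi,\Psi,H_2$ by their Taylor polynomials of degree $D/2$. On $\Omega$, the errors are $O(N^{C_1-aD/2})$. By (b), the values of $H$, its $2\times2$ minors and all determinants $F_H(\tau)$ change by $o(1+m)$. The new kernel is $\lambda^{-1}\Theta_{\rm odd}+P$, with $\deg P\le D$.

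Since $b<2M$, we have $\lambda^{-1}\Theta_{\rm odd}=-b|\xi-\eta|+o(1)$ uniformly on $\Omega\times\Omega$.

The number $m$ is bounded below. If $b\ge M/2$, this holds because $|\xi-\eta|$ has positive distance from the polynomials of degree $D$. Otherwise $2m\ge m_2(H)/m\ge M/2$.

By (a), the new kernel is therefore again a rank-one kernel of size $O(m)$ plus a bounded kernel. Another use of (b) lets us replace it by

$$H^\circ=P-b|\xi-\eta|,$$

at a further cost $o(m)$ in the same quantities. In particular, $H^\circ$ satisfies the hypothesis of Lemma 3, and $m(H^\circ)=(1+o(1))m$.

Finally, by (5) and (b), moving all points of a list by $o(1)$ changes $F_{H^\circ}$ by $o(m)$. We conclude that

$$F_H(\tilde\tau)=F_{H^\circ}(\tau)+o(m)\quad\text{whenever }\tilde\tau\text{ is within }O(N^{-a})\text{ of }\tau. \tag{10}$$

**Step 4: A tame dataset may be the last one.** In the setting of Step 3, let $\sigma=-\operatorname{sign}\det(\lambda+\Delta_Q)$. Both $\sigma$ and $H^\circ$ are determined before the next list $\tau$ is drawn. By Lemma 3, with conditional probability at least $1/7$,

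$$\sigma F_{H^\circ}(\tau)\ge m(H^\circ). \tag{11}$$

For every $j'>j$ and all later draws, $S_{j'}$ consists of $Q$ and a list within $O(N^{-a})$ of $\tau$, in the coordinates of level $j$. For large $N$, equations (9)–(11) thus give $\det(\lambda+\Delta_{S_{j'}})<0$. So none of the later datasets is tame.

For $j<L$, let $E_j$ be the event that $S_j$ is tame, level $j$ is separated and (11) holds. Let $E_L$ be the event that $S_L$ is tame. We have just shown that $E_0,\dots,E_L$ are disjoint. By (7),

$$1\ge\sum_{j=0}^L\mathbb P(E_j)\ge\Big(\frac L7+1\Big)\pi_N-o(1).$$

This proves Proposition 2. Together with Lemma 2, it proves Theorem 2. ∎

### A.6 Generic Environments

*Proof of Corollary 1.* The on-policy laws with marginal $\mu$ form a complete metric space. For fixed $N$, the probability of any event of the dataset is continuous in $\nu$. The laws with the stated property form the set

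$$\bigcap_{A,\,i\in\mathbb N}\ \bigcup_{N\ge i}\Big\{\nu:\ \mathbb P\big(\bar V(N^\beta)>N^A\big)>1-1/i\Big\},$$

which is therefore a $G_\delta$. By Theorem 2, it contains every mixture with a positive fraction of the wall example in Section 2.2. These mixtures are dense. ∎
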